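\documentclass[a4paper,12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}

\title{\bf Long-time optimal control of parabolic equations with spectral gaps: a finite-mode reduction of the moment-SOS hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

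\begin{document}
\maketitle

\begin{abstract}
We minimize a long-time average cost over a semilinear parabolic equation in a Hilbert space, with unconstrained and quadratically penalized controls. We assume that the linear part has arbitrarily large spectral gaps, that the nonlinear terms are bounded and smooth, and that the actuators reach a sufficiently high frequency. We prove that the Liouville equation then has no relaxation gap even if it is tested only against functions that are quadratic in all but finitely many modes. The optimal measures are carried by a finite-dimensional Lipschitz manifold, on which the control is a Lipschitz feedback. We apply this to polynomial reaction-diffusion systems on the torus of dimension $d\leq 2$, with equal diffusivities, at least cubic damping, a quadratic cost and the same actuation condition. A sparse part of the infinite-dimensional moment-SOS hierarchy gives lower bounds on the global optimum with error $O(r^{-2}+n^{-3/(2d)})$ at algebraic degree $r$ and harmonic degree $n$. The size of the semidefinite programs is polynomial in the inverse of the accuracy.
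\end{abstract}

\section{Introduction}

The {\it moment-SOS hierarchy} treats a non-convex optimal control problem in two steps \cite{lhpt08,hkl20}. Trajectories are replaced by measures satisfying a linear equation, and measures are replaced by finitely many moments subject to semidefinite constraints. The first step may lower the optimal value, in which case there is a {\it relaxation gap}. The second step is useful only if the number of moments needed for a given accuracy does not grow too fast.

For partial differential equations (PDEs), these two requirements pull in opposite directions. The occupation measures of \cite{khl22} record pointwise values of the solution, so they live in finite dimension. They can have a relaxation gap \cite{kr22}. The gap is known to vanish under convexity assumptions \cite{hkkr24}, for certain scalar problems \cite{kr22}, and for scalar reaction-diffusion equations without control \cite{lffhk26}.

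One can instead use measures on the state space of the PDE, constrained by the Liouville equation \cite{hikv23}. Chhatoi, Henrion, Marx and Seguin \cite{chms24} showed that this formulation has no relaxation gap for quasi-dissipative equations. Their work is our starting point. Its hierarchy has two parameters: the {\it harmonic degree} $n$, which is the number of modes, and the {\it algebraic degree} $r$. Both tend to infinity, and the number of moments grows like $\binom{n+r}{r}$. Convergence proofs and the extension to optimal control are left open in \cite{chms24}, and the efficiency of the approach for optimal control is described as unsettled in \cite{lffhk26}.

The same difficulty arises for long-time averages. Linear formulations are exact for ordinary differential equations, with or without control \cite{gq09,tgd18}, and for the uncontrolled two-dimensional Navier-Stokes equations if the test functions may depend on arbitrarily many modes \cite{rt22}. Computations use Galerkin truncations of increasing size \cite{gf19}, or functions of a few modes and of the energy of the others \cite{gc12}. For the control of ordinary differential equations, convergence rates of the hierarchy are given in \cite{khj17,stl24}, but they deteriorate with the dimension. Complete search in a Hilbert space is analyzed in \cite{hc19}, with run-time bounds that are superpolynomial in the inverse of the accuracy.

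In this paper we show that, for a class of infinite-horizon control problems, {\it the algebraic degree has to grow in finitely many modes only}. The class consists of semilinear parabolic equations with arbitrarily large spectral gaps, bounded smooth nonlinear terms, unconstrained controls with a quadratic penalty, and sufficiently rich actuators, which may be finite in number. The criterion is the long-time average cost. We construct a functional that certifies the exact optimal value and is quadratic in all but $N$ modes. It follows that the Liouville equation restricted to such test functions has no relaxation gap, and that all optimal measures live on an $N$-dimensional manifold. For polynomial reaction-diffusion systems on the circle or the two-dimensional torus, with equal diffusivities, at least cubic damping and a quadratic cost, we turn this functional into a sum of squares certificate. This yields the rate $O(r^{-2})$ in the algebraic degree, with a constant independent of the harmonic degree, and semidefinite programs of polynomial size. We do not assume convexity, small data, uniqueness of the optimal regime, or a second order condition. To the best of our knowledge, neither the exact reduction nor the polynomial bound was known for the long-time control of a nonlinear PDE.

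The proof connects weak KAM theory with inertial manifolds. For Tonelli Lagrangians in finite dimension, minimizing measures lie on a Lipschitz graph \cite{m91}, and the critical Hamilton-Jacobi inequality has a solution with Lipschitz gradient \cite{b07}. We obtain such a solution for each Galerkin system, with constants independent of its dimension. The tool is a convex envelope, in the spirit of \cite{ll86,all97}. Diffusion contributes an unbounded term of the wrong sign, and the main point is that a spectral gap controls this term. The resulting feedback is Lipschitz, so the closed loop has an inertial manifold \cite{fst88}, around which we expand. Reduced manifolds have been used before to design suboptimal controls, see e.g. \cite{cl15}. Here the reduction loses nothing in the optimal value.

The paper is organized as follows. Section \ref{sec:setting} states the control problem, and Section \ref{sec:examples} gives examples. Section \ref{sec:linear} introduces the reduced Liouville equation. Section \ref{sec:nogap} contains the first main result, Theorem \ref{thm:main}, from which we deduce the absence of a relaxation gap and a turnpike property. Section \ref{sec:hierarchy} contains the second main result, Theorem \ref{thm:rate}, on the convergence rate. Limitations are discussed in Section \ref{sec:conclusion}. Auxiliary lemmas are proved in the Appendix.

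\section{Controlled quasi-dissipative equations}\label{sec:setting}

Let $\HH$ and $\UU$ be separable real Hilbert spaces, with norms $|\cdot|$ and scalar products $\scal{\cdot}{\cdot}$. Consider
\begin{equation}\label{pde}
\dot y=f(y)+Bu,\qquad f(y):=-Ay+g(y),\qquad t\geq 0,
\end{equation}
where $B:\UU\to\HH$ is linear and bounded. A {\it trajectory} is a pair $(y,u)$ where $u$ is locally square integrable and $y$ is a mild solution of \eqref{pde}. We want to compute
\begin{equation}\label{ocp}
c^*:=\inf_{(y,u)}\ \liminf_{T\to\infty}\frac1T\int_0^T\cL(y,u)\,dt,\qquad \cL(y,u):=\ell(y)+\tfrac12|u|^2 .
\end{equation}
A weight in front of $|u|^2$ can be absorbed in $B$. We make the following assumptions.

\begin{itemize}
\item[(A1)] The operator $A$ is self-adjoint and has an orthonormal basis of eigenvectors. Its eigenvalues satisfy $1\leq\lambda_1\leq\lambda_2\leq\cdots$ and $\sup_j(\lambda_{j+1}-\lambda_j)=\infty$.
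\item[(A2)] The maps $g:\HH\to\HH$ and $\ell:\HH\to\R$ are G\^ateaux differentiable. There are $L\geq1$ and $\theta\in(0,1)$ such that $|g|$, $|\ell|$, $\|g'\|$, $|\nabla\ell|$ and $\|B\|$ are bounded by $L$, and
\[
|\nabla\ell(y)-\nabla\ell(z)|\leq L|y-z|,\qquad |(g'(y)-g'(z))^*\zeta|\leq L|A^\theta\zeta|\,|y-z|
\]
for all $y,z\in\HH$ and $\zeta\in D(A^\theta)$.
\end{itemize}
Under (A2) we can fix $a\geq0$ such that
\begin{equation}\label{qd}
\scal{g(y)-g(z)}{y-z}\leq a\min(|y-z|^2,|y-z|)\qquad\text{for all }y,z\in\HH .
\end{equation}
In particular $f$ is quasi-dissipative in the sense of \cite{chms24}.

\begin{definition}[Actuation]
The operator $B$ reaches the frequency $\Lambda$ with gain $\beta>0$ if
\[
|A^{1/2}v|^2+\beta|B^*v|^2\geq\Lambda|v|^2\qquad\text{for all }v\in D(A^{1/2}).
\]
\end{definition}

\begin{itemize}
\item[(A3)] The operator $B$ reaches the frequency $a+1$ with some gain $\beta_0$.
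\end{itemize}
This assumption allows {\it tracking}. Suppose that $y$ solves \eqref{pde} with control $u$ and an additional forcing $\eta$. Let $y+e$ solve \eqref{pde} with control $u+w-\beta_0B^*e$. The energy estimate gives
\begin{equation}\label{track}
\tfrac{d}{dt}|e|\leq-|e|+|Bw|+|\eta| .
\end{equation}

We denote by $y_j$ the coordinates, or modes, of $y$ in the eigenbasis. We write $P_n$ for the projection on the first $n$ modes, $Q_n:=I-P_n$ and $\HH_n:=P_n\HH\simeq\R^n$. We often use that $\int_0^\infty\|A^\theta e^{-tA}\|dt<\infty$ and that bounded subsets of $D(A^\theta)$ are relatively compact in $\HH$.

\section{Examples}\label{sec:examples}

\subsection{Actuators}

Our theorems require that $B$ reaches a certain frequency $\Lambda$. This frequency depends on $B$ only through $\beta_0$ and an upper bound on $\|B\|$. The requirement is met in the following two cases.

If $B^*$ is injective, then $B$ reaches every frequency. Otherwise there would be unit vectors $v_i$ with $|A^{1/2}v_i|^2+i|B^*v_i|^2<\Lambda$, and a subsequence would converge to a unit vector in the kernel of $B^*$. This covers distributed controls $b(x)u(t,x)$ where $b$ is any nonzero trigonometric polynomial.

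If $B=P_j$, then $B$ reaches every frequency $\Lambda\leq\lambda_{j+1}$ with gain $\Lambda$. For large $j$ we may take $\beta_0=a+1$, independently of $j$. Hence finitely many actuators are enough.

\subsection{Semilinear equations}\label{sec:semilinear}

Let $\HH=L^2(\T^d;\R^m)$, where $\T=\R/2\pi\mathbb{Z}$, the measure is normalized and $d\in\{1,2\}$. Let $A=I-\nu\Delta$ with $\nu>0$. Assumption (A1) holds because the integers that are sums of $d$ squares have density zero. With $\theta=3/4$ we have the Sobolev inequality
\begin{equation}\label{sobolev}
\|y\|_\infty\leq C_S|A^\theta y| .
\end{equation}
Let
\begin{equation}\label{nemytskii}
g(y)(x):=g_0(x,y(x)),\qquad \ell(y):=\int_{\T^d}\ell_0(x,y(x))\,dx .
\end{equation}
By \eqref{sobolev}, assumption (A2) holds if $g_0$ and $\ell_0$ are bounded together with their first and second derivatives.

\subsection{Polynomial reaction-diffusion}\label{sec:rd}

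In the setting of Section \ref{sec:semilinear}, let now $g_0(x,z)$ and $\ell_0(x,z)$ be polynomials in $z\in\R^m$, whose coefficients are trigonometric polynomials in $x$. We assume that $\ell_0$ has degree at most two in $z$, and that
\begin{equation}\label{damping}
v\cdot\partial_zg_0(x,z)v\leq(a_0-a_1|z|^2)|v|^2\qquad\text{for all }x,z,v,
\end{equation}
with constants $a_0,a_1>0$. Examples are scalar polynomials of odd degree at least three with negative leading coefficient, and maps $-|z|^2z$ plus arbitrary terms of degree at most two. We set $R_1:=(a_0/a_1)^{1/2}$ and $a:=a_0\max(1,2R_1)$, and we assume (A3). For this problem, the infimum $c^*$ in \eqref{ocp} is taken over the trajectories with $\sup_t\|y(t)\|_\infty<\infty$.

\begin{lemma}\label{lem:trunc}
There are $R_0$ and $\rho_0$, depending on $B$ only through $\beta_0$ and a bound on $\|B\|$, with the following properties.
\begin{itemize}
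\item[(i)] For each $R\geq R_0$ there are smooth functions $g_R,\ell_R$, equal to $g_0,\ell_0$ for $|z|\leq R$, whose associated maps \eqref{nemytskii} satisfy (A2) and \eqref{qd}. The value of the truncated problem is $c^*$.
\item[(ii)] There is a sequence of trajectories of the polynomial system with $\|y\|_\infty\leq R_0$, $|A^\theta y|\leq\rho_0$ and $|u|\leq\rho_0$, whose upper average costs tend to $c^*$. They stay in a fixed compact subset of $\HH\times\UU$.
\end{itemize}
\end{lemma}

The proof is in the Appendix.

These problems do not reduce to an optimization over steady states. Identify $\R^2$ with $\mathbb C$ and consider $\partial_ty=\nu\Delta y+(1+i)y-|y|^2y+u$ with $\ell_0=-|z|^2/2$. Pairing the steady equation with $iy$ gives $|u|\geq|y|$ in $\HH$, so steady states have nonnegative cost. The trajectory $y=e^{it}$, $u=0$ has cost $-1/2$.

\section{Linear measure formulation}\label{sec:linear}

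Consider a trajectory that stays in a compact subset of $\HH\times\UU$. Let $\mu$ be a weak limit point of $\frac1T\int_0^T\delta_{(y(t),u(t))}dt$ as $T\to\infty$. By the chain rule, $\mu$ satisfies the stationary Liouville equation
\begin{equation}\label{liouville}
\int\scal{\nabla\phi(y)}{f(y)+Bu}\,d\mu(y,u)=0
\end{equation}
for every $C^1$ function $\phi$ of finitely many modes. The scalar product is a finite sum, so it is defined for all $y\in\HH$.

We keep only a small part of these equations. Given an integer $N$, write
\[
P:=P_N,\qquad Q:=Q_N,\qquad p:=Py\in\R^N,\qquad q:=Qy .
\]

\begin{definition}[$N$-mode solution]\label{def:nmode}
A probability measure on $\HH\times\UU$ with finite second moments is an $N$-mode solution if it satisfies \eqref{liouville} for the test functions
\[
\varphi(p),\qquad \varphi(p)\,y_j,\qquad y_j^2\qquad(j>N),
\]
where $\varphi\in C^1(\R^N)$ has a bounded gradient.
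\end{definition}

The reduced linear problem is
\begin{equation}\label{lp}
c^{(N)}:=\inf\Big\{\int\cL\,d\mu\ :\ \mu\text{ is an $N$-mode solution}\Big\}.
\end{equation}
This is not a Galerkin approximation, since the dynamics and the cost are those of the PDE. It is a relaxation in which the evolution of the higher moments of $q$ is ignored.

\section{Main result: no relaxation gap with finitely many modes}\label{sec:nogap}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a frequency $\Lambda$, depending only on the eigenvalues of $A$ and on $L,\theta,a,\beta_0$, with the following property. If $B$ reaches $\Lambda$ with some gain $\beta$, then there are an integer $N$, depending only on the same data and on $\beta$, a Lipschitz function $\psi:\R^N\to\R$, and bounded Lipschitz maps $\Phi,\chi:\R^N\to Q\HH$ and $\Psi:\R^N\to\UU$, such that
\begin{align}
\phi(y)&:=\psi(p)+\scal{\chi(p)}{q-\Phi(p)}-\tfrac12|q-\Phi(p)|^2,\label{phi}\\
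\cD(y,u)&:=|q-\Phi(p)|^2+\tfrac14|u-\Psi(p)|^2\nonumber
\end{align}
satisfy the following statements.
\begin{itemize}
\item[(i)] For every trajectory and every $T>0$,
\[
\int_0^T\cL\,dt\geq c^*T+\phi(y(0))-\phi(y(T))+\int_0^T\cD\,dt .
\]
\item[(ii)] For every $N$-mode solution, $\int\cL\,d\mu\geq c^*+\int\cD\,d\mu$.
\item[(iii)] If $p(\cdot)$ solves the ordinary differential equation
\begin{equation}\label{reduced}
\dot p=-Ap+Pg(p+\Phi(p))+PB\Psi(p),
\end{equation}
then $(p+\Phi(p),\Psi(p))$ is a trajectory of \eqref{pde}.
\end{itemize}
\end{theorem}

We first construct $\phi$ for the Galerkin systems, and then pass to the limit. {\it No constant below depends on the dimension $n$ of the Galerkin system.}

\subsection{Galerkin systems}\label{sec:galerkin}

In Sections \ref{sec:galerkin}--\ref{sec:reduction} the state space is $\HH_n$. We write $g$, $B$ and $\ell$ for $P_ng$, $P_nB$ and the restriction of $\ell$. Assumptions (A2), (A3) and inequality \eqref{qd} hold with the same constants. Define
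\begin{align*}
H(y,\zeta)&:=\min_u\big(\cL(y,u)+\scal{\zeta}{f(y)+Bu}\big)=\ell(y)+\scal{\zeta}{f(y)}-\tfrac12|B^*\zeta|^2,\\
h(y,\zeta)&:=\nabla\ell(y)+g'(y)^*\zeta .
\end{align*}
The next three lemmas hold under (A1)--(A3) and are proved in the Appendix.

\begin{lemma}\label{lem:value}
There are $c_n\in\R$ and a $K$-Lipschitz function $V:\HH_n\to\R$ such that, for all $y_0$ and $T>0$,
\begin{equation}\label{dpp}
V(y_0)=\min_{u}\Big\{\int_0^T(\cL(y,u)-c_n)\,dt+V(y(T))\ :\ y(0)=y_0\Big\}.
\end{equation}
Here $K=C_*(1+\sup|\nabla\ell|+\sup|\ell|^{1/2})$, with suprema taken over $\HH$, and $C_*$ depends only on $a$, $\beta_0$ and a bound on $\|B\|$.
\end{lemma}

A trajectory is {\it calibrated} if it attains the minimum in \eqref{dpp} for every $T$. By concatenating minimizers on unit intervals, we obtain a calibrated trajectory from every initial state.

\begin{lemma}\label{lem:costate}
There is a constant $C_0$ such that every calibrated trajectory has a costate $\zeta(\cdot)$ with $u=-B^*\zeta$, $|\zeta|\leq K$, $|A^\theta\zeta|\leq C_0$ and
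\begin{gather}
\zeta(t)=\int_0^\infty e^{-sA}h(y(t+s),\zeta(t+s))\,ds,\label{adjoint}\\
V(z)\leq V(y(t))+\scal{\zeta(t)}{z-y(t)}+\tfrac{C_0}{2}|z-y(t)|^2\label{semiconcave}
\end{gather}
for all $t\geq0$ and $z\in\HH_n$. In particular, $V-\frac{C_0}2|\cdot|^2$ is concave and calibrated trajectories are bounded.
\end{lemma}

\begin{lemma}\label{lem:galerkin}
It holds $|c_n-c^*|\leq C/\lambda_{n+1}$. Moreover, there is a sequence of trajectories of the full equation \eqref{pde} with $y(0)=0$, $|A^\theta y|\leq C$ and $|u|\leq\|B\|K+1$, whose upper average costs tend to $c^*$. They stay in a fixed compact subset of $\HH\times\UU$.
\end{lemma}

Set $M:=L(1+C_0)+L^2$. If $|A^\theta\zeta|\leq C_0$, then (A2) gives, both in $\HH_n$ and in $\HH$,
\begin{gather}
|h(y,\zeta)-h(y',\zeta')|\leq M(|y-y'|+|\zeta-\zeta'|),\label{hlip}\\
\big|\ell(z)-\ell(y)+\scal{\zeta}{g(z)-g(y)}-\scal{h(y,\zeta)}{z-y}\big|\leq M|z-y|^2.\label{taylor}
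\end{gather}

\subsection{A subsolution with Lipschitz gradient}

The function $V$ may have kinks, at the states from which several calibrated trajectories start. The next lemma shows that the jump of the costate at a kink has bounded frequency. This is the first use of a spectral gap. Gaps were used in a similar way for ill-posed elliptic evolution problems in \cite{m94}.

\begin{lemma}\label{lem:cone}
There is a constant $C_1$ such that any two calibrated trajectories $y,y'$, with costates $\zeta,\zeta'$, satisfy
\[
|A^{1/2}(\zeta(0)-\zeta'(0))|\leq C_1\big(|\zeta(0)-\zeta'(0)|+|y(0)-y'(0)|\big).
\]
\end{lemma}

\begin{proof}
The differences $e:=y-y'$ and $\eta:=\zeta-\zeta'$ are bounded on $[0,\infty)$. By \eqref{adjoint} and \eqref{hlip},
\[
\dot e=-Ae+r_1,\qquad\dot\eta=A\eta-r_2,\qquad|r_1|,|r_2|\leq M(|e|+|\eta|).
\]
By (A1), choose $j$ with $\delta:=(\lambda_{j+1}-\lambda_j)/2\geq6M$. Let $\omega:=\lambda_j+\delta$ and $X:=\sup_{t\geq0}e^{-\omega t}(|e(t)|+|\eta(t)|)$. We integrate the equations for $e$ and $P_j\eta$ forward from time $0$, and we use $Q_j\eta(t)=\int_0^\infty e^{-sA}Q_jr_2(t+s)ds$. This gives
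\[
e^{-\omega t}|e(t)|\leq|e(0)|+\frac{MX}{\delta},\quad
e^{-\omega t}|P_j\eta(t)|\leq|\eta(0)|+\frac{MX}{\delta},\quad
e^{-\omega t}|Q_j\eta(t)|\leq\frac{MX}{\delta}.
\]
Hence $X\leq2(|e(0)|+|\eta(0)|)$. Since $\|A^{1/2}e^{-sA}Q_j\|\leq(\lambda_{j+1}^{1/2}+s^{-1/2})e^{-\lambda_{j+1}s}$, we obtain
\[
|A^{1/2}\eta(0)|\leq\lambda_j^{1/2}|\eta(0)|+MX\int_0^\infty(\lambda_{j+1}^{1/2}+s^{-1/2})e^{-\delta s}ds ,
\]
which proves the claim.
\end{proof}

The frequency of Theorem \ref{thm:main} is
\[
\Lambda:=4C_1^2+1 .
\]
From now on, $B$ reaches $\Lambda$ with gain $\beta$. Fix $\kappa\geq\max(1,C_0)$ such that
\begin{equation}\label{kappa}
\frac{\kappa^2}{2\beta}\geq\kappa(\Lambda+L)+M+1 .
\end{equation}
Define $W$ by requiring that $W+\frac\kappa2|\cdot|^2$ is the convex envelope of $V+\frac\kappa2|\cdot|^2$. The latter function is continuous and superlinear on a finite-dimensional space. Therefore
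\begin{equation}\label{envelope}
W(y)=\min\big\{\E\big[V(Y)+\tfrac\kappa2|Y-y|^2\big]\ :\ \E Y=y\big\},
\end{equation}
where $Y$ ranges over random vectors with finitely many values, and the minimum is attained. By \eqref{envelope}, $W$ is an infimum of averages of translates of $V$, plus constants. So $W$ is $K$-Lipschitz and $W-\frac\kappa2|\cdot|^2$ is concave. Since $W+\frac\kappa2|\cdot|^2$ is convex, $W$ is differentiable and $\nabla W$ is $\kappa$-Lipschitz, see \cite[Section 3.3]{cs04}. Let $S_t$ denote the flow of the closed loop
\begin{equation}\label{closed}
\dot y=-Ay+G(y),\qquad G(y):=g(y)-BB^*\nabla W(y).
\end{equation}

\begin{lemma}\label{lem:envelope}
Let $y\in\HH_n$ and let $Y$ be a minimizer in \eqref{envelope}. Then $\nabla W(y)=\E\nabla W(Y)$, $|A^\theta\nabla W(y)|\leq C_0$, and
\begin{equation}\label{slack}
s(y):=H(y,\nabla W(y))-c_n\geq\E|Y-y|^2 .
\end{equation}
For every value $z$ of $Y$, the curve $S_tz$ is calibrated, with costate $\nabla W(S_tz)$.
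\end{lemma}

\begin{proof}
Write $\zeta:=\nabla W(y)$, $Z:=\nabla W(Y)$ and $\tilde Y:=Y-y$. The tangent plane of the convex envelope at $y$ touches $V+\frac\kappa2|\cdot|^2$ at every value of $Y$. Hence
\[
W(Y)=V(Y),\qquad Z=\zeta-\kappa\tilde Y,\qquad\E Z=\zeta .
\]
Since $W\leq V$, inequality \eqref{semiconcave} shows that $Z$ is the initial costate of any calibrated trajectory starting at $Y$. Thus $|A^\theta Z|\leq C_0$, and $|A^\theta\zeta|\leq C_0$. Using a constant control in \eqref{dpp}, then \eqref{semiconcave}, and letting $T\to0$, we also get $H(Y,Z)\geq c_n$.

Apply Lemma \ref{lem:cone} to two values $z,z'$ of $Y$. Their costates differ by $-\kappa(z-z')$ and $\kappa\geq1$, so $|A^{1/2}(z-z')|\leq2C_1|z-z'|$. We average the square over two independent copies of $Y$, and then use that $B$ reaches $\Lambda$:
\begin{equation}\label{freq}
\E|A^{1/2}\tilde Y|^2\leq(\Lambda-1)\,\E|\tilde Y|^2,\qquad\beta\,\E|B^*\tilde Y|^2\geq\E|\tilde Y|^2 .
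\end{equation}
Since $\E\tilde Y=0$, a direct expansion gives
\begin{align*}
H(y,\zeta)-\E H(Y,Z)={}&\frac{\kappa^2}2\E|B^*\tilde Y|^2-\kappa\,\E|A^{1/2}\tilde Y|^2+\kappa\,\E\scal{\tilde Y}{g(Y)-g(y)}\\
&-\E\big[\ell(Y)-\ell(y)+\scal{\zeta}{g(Y)-g(y)}\big].
\end{align*}
By \eqref{freq} and \eqref{taylor}, the right-hand side is at least $(\frac{\kappa^2}{2\beta}-\kappa\Lambda-\kappa L-M)\E|\tilde Y|^2$. With \eqref{kappa}, this proves \eqref{slack} at every point of $\HH_n$.

Finally, let $z(\cdot)$ be a calibrated trajectory starting at a value $z$ of $Y$. Since $s\geq0$,
\[
W(z(t))\geq W(z)-\int_0^t(\cL-c_n)=V(z)-\int_0^t(\cL-c_n)=V(z(t))\geq W(z(t)).
\]
So $W=V$ along this trajectory. By \eqref{semiconcave} its costate is $\nabla W(z(t))$, and therefore it solves \eqref{closed}.
\end{proof}

\subsection{Reduction to finitely many modes}\label{sec:reduction}

By Lemma \ref{lem:envelope} and \eqref{hlip}, the maps $G$ and $y\mapsto h(y,\nabla W(y))$ are bounded and $K_1$-Lipschitz, where $K_1:=M(1+\kappa)$. We now use a second spectral gap. Let $N$ be any integer with
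\begin{equation}\label{gap}
\lambda_{N+1}-\lambda_N\geq8LK_1 ,
\end{equation}
and let $n>N$. We define $\Phi_n$, $\chi_n$, $\psi_n$ and $\Psi_n$ on $\R^N$ in turn.

The closed loop has an invariant graph, given by the classical Lyapunov-Perron construction. For $\xi\in\R^N$, consider on $t\leq0$ the equation
\[
y(t)=e^{-tA}\xi+\int_0^te^{-(t-\tau)A}PG(y(\tau))\,d\tau+\int_{-\infty}^te^{-(t-\tau)A}QG(y(\tau))\,d\tau .
\]
Use the norm $\sup_{t\leq0}e^{(\lambda_N+\lambda_{N+1})t/2}|y(t)|$. By \eqref{gap}, each integral is a $\frac14$-Lipschitz function of $y$. So there is a unique solution of finite norm, and $\Phi_n(\xi):=Qy(0)$ is $\frac12$-Lipschitz and bounded in $D(A^\theta)$. The graph $\{\xi+\Phi_n(\xi)\}$ consists of the points whose backward orbit has finite norm. Hence it is invariant under $S_t$.

The obvious slope in the high modes would be $Q\nabla W$, but we have no control on its derivative along the flow. We solve the adjoint equation instead, and set
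\[
X(y):=\int_0^\infty e^{-tA}Q\,h(S_ty,\nabla W(S_ty))\,dt .
\]
The flow $S_t$ is $e^{K_1t}$-Lipschitz. So $X$ is Lipschitz with constant $K_1/(\lambda_{N+1}-K_1)\leq1/(4L)$, and it is bounded in $D(A^\theta)$. If $Y$ is a minimizer in \eqref{envelope}, then $X(Y)=Q\nabla W(Y)$ by Lemma \ref{lem:envelope} and \eqref{adjoint}. Consequently, by \eqref{slack},
\begin{equation}\label{slope}
|X(y)-Q\nabla W(y)|=|X(y)-\E X(Y)|\leq\frac{\sqrt{s(y)}}{4L}.
\end{equation}

For $\xi\in\R^N$ write
\[
\bar y:=\xi+\Phi_n(\xi),\qquad\bar\zeta:=\nabla W(\bar y),\qquad\bar h:=h(\bar y,\bar\zeta),
\]
and define
\[
\chi_n(\xi):=X(\bar y),\quad\psi_n(\xi):=W(\bar y),\quad\Psi_n(\xi):=-B^*\bar\zeta,\quad b(\xi):=P(\bar h-A\bar\zeta).
\]
We normalize $V$ so that $\psi_n(0)=0$. All these maps are Lipschitz, and all but $\psi_n$ are bounded, uniformly in $n$. Let $\phi_n$ be the function \eqref{phi} built from $\psi_n,\chi_n,\Phi_n$.

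In the next statement, the free vector $\gamma$ stands for the value of the nonlinearity.

\begin{proposition}\label{prop:key}
For almost every $\xi\in\R^N$, and for all $y=p+q\in\HH_n$, $\gamma\in\HH_n$ and $u\in\UU$,
\begin{equation}\label{key}
\begin{split}
&\cR_\xi(y,\gamma)+\tfrac12|u|^2+\scal{\nabla\phi_n(\xi+q)}{-Ay+\gamma+Bu}\\
&\qquad\geq c_n+(\lambda_{N+1}-36L^2)|q-\Phi_n(\xi)|^2+\tfrac14|u-\Psi_n(\xi)|^2\\
&\qquad\quad+\scal{b(\xi)}{p-\xi}-\lambda_N^2|p-\xi|^2,
\end{split}
\end{equation}
where
\[
\cR_\xi(y,\gamma):=\ell(\bar y)+\scal{\bar h}{y-\bar y}-\scal{\bar\zeta}{\gamma-g(\bar y)}+|\gamma-g(\bar y)|^2 .
\]
\end{proposition}

\begin{proof}
By Rademacher's theorem, $\Phi_n$ and $\chi_n$ are differentiable at almost every $\xi$. Fix such a point and put
\[
e:=q-\Phi_n(\xi),\qquad w:=u-\Psi_n(\xi),\qquad\Pi:=Q-D\Phi_n(\xi)P .
\]
Differentiating \eqref{phi} gives $\nabla\phi_n(\xi+q)=\bar\zeta+v$, where $v$ is defined by
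\[
\scal{v}{z}=\scal{D\chi_n(\xi)Pz}{e}+\scal{\chi_n(\xi)-Q\bar\zeta-e}{\Pi z}\qquad(z\in\HH_n).
\]
We have $\|D\chi_n\|\leq1$ and $\|\Pi\|\leq2$. With \eqref{slope}, this gives $|v|\leq3|e|+\sqrt{s(\bar y)}/(2L)$, hence
\begin{equation}\label{vbound}
2L^2|v|^2\leq36L^2|e|^2+s(\bar y).
\end{equation}

Decompose the velocity as $-Ay+\gamma+Bu=\bar f-Ae+\tilde f$, where
\[
\bar f:=-A\bar y+G(\bar y),\qquad \tilde f:=-A(p-\xi)+\gamma-g(\bar y)+Bw .
\]
The invariance of the graph gives $\Pi\bar f=0$. Differentiating $X(S_t\bar y)$ at $t=0$ gives $D\chi_n(\xi)P\bar f=A\chi_n(\xi)-Q\bar h$. Therefore
\[
\scal{\bar\zeta+v}{\bar f}=\scal{\bar\zeta}{\bar f}+\scal{A\chi_n(\xi)-\bar h}{e},\qquad
\scal{\bar\zeta+v}{-Ae}=-\scal{\chi_n(\xi)}{Ae}+|A^{1/2}e|^2 ,
\]
and the terms containing $\chi_n$ cancel in the sum. Moreover,
\[
\ell(\bar y)+\tfrac12|u|^2+\scal{\bar\zeta}{\bar f+Bw}=H(\bar y,\bar\zeta)+\tfrac12|w|^2 .
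\]
Since $y-\bar y=(p-\xi)+e$, the left-hand side of \eqref{key} is thus equal to
\[
c_n+s(\bar y)+\tfrac12|w|^2+|A^{1/2}e|^2+|\gamma-g(\bar y)|^2+\scal{b(\xi)}{p-\xi}+\scal{v}{\tilde f}.
\]
Young's inequality, applied to the three terms of $\tilde f$, gives
\[
\scal{v}{\tilde f}\geq-2L^2|v|^2-\lambda_N^2|p-\xi|^2-|\gamma-g(\bar y)|^2-\tfrac14|w|^2 .
\]
We conclude with \eqref{vbound} and $|A^{1/2}e|^2\geq\lambda_{N+1}|e|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and consequences}

\begin{proof}
We return to the full equation. Choose $N$ satisfying \eqref{gap} and $\lambda_{N+1}\geq37L^2+M+1$. For $y\in\HH$, inequality \eqref{taylor} gives
\[
\cR_\xi(P_ny,P_ng(y))\leq\ell(y)+(M+L^2)|y-\bar y|^2+C|Q_ny| .
\]
Insert this in \eqref{key}, and regard $\phi_n$ as a function on $\HH$ of the first $n$ modes. We get
\begin{equation}\label{pointwise}
\begin{split}
\cL(y,u)+\scal{\nabla\phi_n(\xi+q)}{f(y)+Bu}\geq{}&c_n+|q-\Phi_n(\xi)|^2+\tfrac14|u-\Psi_n(\xi)|^2\\
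&-C\big(|p-\xi|+|p-\xi|^2+|Q_ny|+|Q_ny|^2\big).
\end{split}
\end{equation}
Let $\varrho_\delta$ be a smooth probability density on $\R^N$, supported in the ball of radius $\delta$. The function
\[
\phi_{n,\delta}(y):=\int\varrho_\delta(p-\xi)\,\phi_n(\xi+q)\,d\xi
\]
is a finite linear combination of the test functions of Definition \ref{def:nmode}. Its gradient is $\int\varrho_\delta(p-\xi)\nabla\phi_n(\xi+q)d\xi$. Average \eqref{pointwise} against $\varrho_\delta(p-\xi)d\xi$, integrate along a trajectory or against an $N$-mode solution, and let $\delta\to0$. We obtain (i) and (ii) for $c_n,\phi_n,\Phi_n,\Psi_n$, up to an error bounded by the integral of $C(|Q_ny|+|Q_ny|^2)$.

The maps $\Phi_n$, $\chi_n$ and $\xi\mapsto\bar\zeta$ are uniformly Lipschitz and uniformly bounded in $D(A^\theta)$. By the Arzel\`a-Ascoli theorem, a subsequence of $(\psi_n,\Phi_n,\chi_n,\Psi_n)$ converges locally uniformly to some $(\psi,\Phi,\chi,\Psi)$. By Lemma \ref{lem:galerkin}, $c_n\to c^*$. Dominated convergence now gives (i) and (ii).

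Statement (iii) holds for each Galerkin system, because the graph of $\Phi_n$ is invariant under \eqref{closed}. The corresponding vector fields on $\R^N$ are uniformly Lipschitz and converge locally uniformly to that of \eqref{reduced}. So their solutions converge on bounded time intervals, and we pass to the limit in the Duhamel formula.
\end{proof}

\begin{corollary}[No relaxation gap]\label{cor:nogap}
Under the assumptions of Theorem \ref{thm:main}, including the actuation condition, $c^{(N)}=c^*$ and problem \eqref{lp} has a minimizer. Every minimizer is the image under $p\mapsto(p+\Phi(p),\Psi(p))$ of an invariant measure of \eqref{reduced}. It is therefore a superposition of trajectories of \eqref{pde}.
\end{corollary}

\begin{proof}
Take limits of time averages along the trajectories of Lemma \ref{lem:galerkin}, and then a weak limit point of these measures. This gives a compactly supported solution of \eqref{liouville} with cost at most $c^*$. By (ii), it is a minimizer, $c^{(N)}=c^*$, and every minimizer is carried by $\{\cD=0\}$. The test functions $\varphi(p)$ then show that the $p$-marginal of a minimizer is a stationary solution of the continuity equation associated with \eqref{reduced}. The vector field is Lipschitz, so this marginal is invariant under its flow \cite[Section 8.1]{ags08}. The last claim follows from (iii).
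\end{proof}

By Lemma \ref{lem:trunc}, Corollary \ref{cor:nogap} also holds for the polynomial systems of Section \ref{sec:rd}. In that case one fixes $R\geq R_0$, restricts \eqref{lp} to measures carried by $\{\|y\|_\infty\leq R\}$, and takes $\Lambda$ and $N$ from the truncated problem.

Statement (i) is a strict dissipation inequality, and such inequalities are a known route to turnpike properties \cite{tz18}. Here the turnpike is a finite-dimensional manifold.

\begin{corollary}[Turnpike]
Under the same assumptions, there is a constant $C$ with the following property. For all $T>0$ and $y_0\in\HH$, every trajectory minimizing $\int_0^T\cL\,dt$ subject to $y(0)=y_0$ satisfies
\[
\Big|\int_0^T\cL\,dt-c^*T\Big|+\int_0^T\cD\,dt\leq C(1+|y_0|^2).
\]
\end{corollary}

\begin{proof}
We have $-C(1+|y|^2)\leq\phi(y)\leq C(1+|y|)$. Since $g$ and $\Psi$ are bounded, the Duhamel formula gives $|y(T)|\leq|y_0|+C+C(\int_0^T\cD\,dt)^{1/2}$. So (i) implies
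\[
\int_0^T\cL\,dt\geq c^*T+\tfrac12\int_0^T\cD\,dt-C(1+|y_0|^2).
\]
For the upper bound, take the compactly supported minimizer of \eqref{lp}. Along the trajectories in (iii), the quantity $\int_0^T(\cL-c^*)dt+\phi(y(T))-\phi(y(0))$ is nonnegative and continuous in $p(0)$. Its mean under the invariant measure is zero, so it vanishes on the support. This gives a bounded trajectory with $\int_0^T\cL\,dt\leq c^*T+C$ for all $T$. By \eqref{track}, tracking it from $y_0$ adds at most $C(1+|y_0|^2)$ to the cost.
\end{proof}

\section{Moment-SOS hierarchy}\label{sec:hierarchy}

In this section we consider the polynomial systems of Section \ref{sec:rd}, with $\theta=3/4$. The symbols $g$ and $\ell$ denote the polynomial maps \eqref{nemytskii}.

\subsection{Polynomials and moments}

Fix $\rho\geq\rho_0$ and let $R:=\max(R_0,2C_S\rho)$. Let $L$ be the constant of (A2) for the truncation $g_R,\ell_R$, and set
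\[
\epsilon_n:=L\rho\,\lambda_{n+1}^{-\theta}=O(n^{-3/(2d)}).
\]
At harmonic degree $n>N$, the variables are the modes $y=p+q\in\HH_n$, the control $u\in B^*\HH_n$, and a residual $\eta\in\HH_n$. There are at most $3n$ of them. The residual accounts for the discarded modes, as in \cite{gc12,chms24}. The dynamics and the constraints are the polynomials
\begin{gather*}
F:=-Ay+P_ng(y)+P_nBu+\eta,\\
w_0:=1,\qquad w_1:=\rho^2-|A^\theta y|^2,\qquad w_2:=\rho^2-|u|^2,\qquad w_3:=\epsilon_n^2-|\eta|^2 .
\end{gather*}
Let $\cP_{r,k}$ be the space of polynomials of degree at most $r$ in $p$ and at most $k$ in $(q,u,\eta)$. We fix once and for all
\[
k:=2\deg_zg_0 .
\]

\subsection{Moment relaxations}

For $r\geq k$, let $c_{n,r}$ be the infimum of $\cM(\cL)$ over the linear functionals $\cM$ on $\cP_{2r+2,2k+2}$ such that
\begin{equation}\label{sdp}
\begin{array}{ll}
\cM(1)=1,&\\[2pt]
\cM(w_i\sigma^2)\geq0&\text{for all }\sigma\in\cP_{r,k},\ i=0,\dots,3,\\[2pt]
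\cM(\scal{\nabla\phi}{F})=0&\text{for all }\phi\in\cP_{r,2}\text{ depending only on }y .
\end{array}
\end{equation}
This is a semidefinite program with one moment matrix and three localizing matrices. Each has size at most $(r+1)^N(3n+1)^k$.

\begin{theorem}\label{thm:rate}
Consider a reaction-diffusion system on $\T^d$, $d\leq2$, under the assumptions of Section \ref{sec:rd}, and fix $\rho\geq\rho_0$. Suppose that $B$ reaches the frequency $\Lambda$ that Theorem \ref{thm:main} associates with $g_R,\ell_R$. Then there are $N$ and $C$ such that, for all $n>N$ and $r\geq k$,
\[
c^*-C\Big(\frac1{r^2}+\frac1{n^{3/(2d)}}\Big)\ \leq\ c_{n,r}-\epsilon_n\ \leq\ c^* .
\]
In particular, a lower bound within $\epsilon$ of the global optimum is given by a semidefinite program whose matrices have size $O(\epsilon^{-N/2-2dk/3})$.
\end{theorem}

\begin{proof}
{\it Step 1: the bound is valid.} Take a trajectory from Lemma \ref{lem:trunc}(ii). Replace $y$ by $P_ny$ and $u$ by its projection on $B^*\HH_n$, and let $\eta:=P_n(g(y)-g(P_ny))$. The projection leaves $P_nBu$ unchanged and does not increase $|u|$. By \eqref{sobolev}, both $y$ and $P_ny$ are bounded by $R$ pointwise. Hence $|\eta|$ and $|\ell(y)-\ell(P_ny)|$ are at most $L|Q_ny|\leq\epsilon_n$. Any limit point of the time averages therefore satisfies \eqref{sdp}, and $c_{n,r}\leq c^*+\epsilon_n$.

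\medskip
{\it Step 2: certificates of boundedness.} Let $\cQ_j$ be the convex cone generated by the polynomials $w_i\sigma^2$ of total degree at most $2j$. Being convex and finite-dimensional, it is stable under integration with respect to a parameter. We write $T\preceq T'$ if $T'-T\in\cQ_k$.

Call a scalar or vector polynomial $T$ of degree at most $j$ {\it tame} if $C-|T|^2\in\cQ_j$, where $C$ is independent of $n$ and of any parameter in $T$. A tame scalar satisfies $C'\pm T\in\cQ_j$. Sums and bounded linear images of tame polynomials are tame. So are products, with the degrees added, because
\[
C'C''-|T'|^2|T''|^2=C'(C''-|T''|^2)+|T''|^2(C'-|T'|^2).
\]
The same holds for scalar products, by Lagrange's identity. The vectors $y,u,\eta$ are tame. The square of \eqref{sobolev} at a point is an inequality between quadratic forms, so
\begin{equation}\label{point}
R^2/4-|y(x)|^2\in\cQ_1\qquad\text{for every }x\in\T^d .
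\end{equation}
Thus polynomials in $y(x)$ of fixed degree and with bounded coefficients are tame. Integrating in $x$, we see that $g(y)$, $\ell(y)$ and $\cL$ are tame. In particular $c_{n,r}\geq-C$, and we may assume that $r$ is large.

\medskip
{\it Step 3: a certificate of fixed degree for each $\xi$.} We apply Sections \ref{sec:galerkin}--\ref{sec:reduction} to the truncated problem. Inequality \eqref{key} says that a quadratic polynomial in $(y,\gamma,u)$ is nonnegative, so this polynomial is a sum of squares of affine functions. Substituting $\gamma=P_ng(y)+\eta$, we find that \eqref{key} holds for the order $\preceq$.

We claim that, with this substitution,
\begin{equation}\label{remainder}
\cR_\xi(y,\gamma)\preceq\ell(y)+M'|y-\bar y|^2+C\epsilon_n ,
\end{equation}
where $M'$ is independent of $n$, $N$ and $\xi$. We have $-\scal{\bar\zeta}{\eta}\preceq\epsilon_n|\bar\zeta|^2+|\eta|^2/\epsilon_n\preceq C\epsilon_n$ and $|\gamma-P_ng_R(\bar y)|^2\preceq2|g(y)-g_R(\bar y)|^2+2\epsilon_n^2$. Hence $\cR_\xi-\ell(y)\preceq\int T_x(y(x))dx+C\epsilon_n$, where, with $\bar z:=\bar y(x)$ and the argument $x$ omitted,
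\begin{align*}
T_x(z):={}&2|g_0(z)-g_R(\bar z)|^2-\big[\ell_0(z)-\ell_R(\bar z)-\partial_z\ell_R(\bar z)(z-\bar z)\big]\\
&-\bar\zeta(x)\cdot\big[g_0(z)-g_R(\bar z)-\partial_zg_R(\bar z)(z-\bar z)\big].
\end{align*}
This polynomial has degree at most $k$, and $|\bar\zeta(x)|\leq C_SC_0$. It suffices to show that $T_x(z)\preceq M'|z-\bar z|^2$ for $z=y(x)$.

If $|\bar z|\leq R$, then $T_x$ vanishes to second order at $\bar z$. So $T_x=\sum_{i,j}T_{ij}\,t_it_j$, where $t:=z-\bar z$ and the $T_{ij}$ are tame of degree at most $k-2$. The bound follows from
\[
C(t_i^2+t_j^2)-2T_{ij}t_it_j=\tfrac12(C-T_{ij})(t_i+t_j)^2+\tfrac12(C+T_{ij})(t_i-t_j)^2 .
\]
If $|\bar z|>R$, then $T_x/|\bar z|^2$ has bounded coefficients, so $T_x\preceq C|\bar z|^2$. By \eqref{point}, $\frac14|\bar z|^2\preceq\frac12|\bar z|^2-|z|^2\preceq|z-\bar z|^2$. This proves \eqref{remainder}.

We now choose $N$ satisfying \eqref{gap} and $\lambda_{N+1}\geq36L^2+M'$. Combining \eqref{key} and \eqref{remainder} gives, for almost every $\xi$,
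\begin{equation}\label{local}
\cL+\scal{\nabla\phi_n(\xi+q)}{F}\succeq c_n-C\epsilon_n+\scal{b(\xi)}{p-\xi}-C|p-\xi|^2 .
\end{equation}

\medskip
{\it Step 4: a polynomial kernel in $N$ variables.} We glue the certificates \eqref{local} with a squared polynomial kernel, as is done in static polynomial optimization \cite{ff21,s22}. Let $j:=\lfloor r/(8N+16)\rfloor$, and let $\mathsf T_{2j+1}$ be the Chebyshev polynomial. Let $\cK(p)$ be proportional to $(\mathsf T_{2j+1}(t)/t)^{2N+4}$, where $t:=|p|/(4\rho)$. It is the square of a polynomial in $p$ of degree at most $r/4$. On $(0,1]$, the quantity $|\mathsf T_{2j+1}(t)/t|$ is at most $\min(2j+1,1/t)$, and it is at least $j$ for $t\leq1/(2j+1)$. So we can normalize $\cK$ in such a way that
\[
\int_{|p|\leq4\rho}\cK\,dp=1,\qquad\int_{|p|\leq4\rho}|p|^2\cK\,dp\leq Cr^{-2}.
\]
Let $\vartheta:\R^N\to[0,1]$ be smooth and radial, equal to $1$ for $|\xi|\leq2\rho$ and to $0$ for $|\xi|\geq3\rho$. Put $\cK_\xi:=\vartheta(\xi)\cK(p-\xi)$, and define polynomials in $p$ by
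\begin{gather*}
m_0:=\int\cK_\xi\,d\xi,\qquad m_1:=\int(p-\xi)\cK_\xi\,d\xi,\qquad m_2:=\int|p-\xi|^2\cK_\xi\,d\xi,\\
m_3:=\int_{2\rho\leq|\xi|\leq3\rho}\cK(p-\xi)\,d\xi .
\end{gather*}
The kernel is even, and its mass on $\rho\leq|p|\leq4\rho$ is $O(r^{-2})$. Hence
\begin{equation}\label{moments}
0\leq1-m_0,\ |m_1|,\ m_2,\ m_3\leq Cr^{-2}\qquad\text{for }|p|\leq\rho .
\end{equation}

By rotation invariance, $m_0$, $|m_1|^2$, $m_2$ and $m_3$ are polynomials in $|p|^2$. By the Markov-Luk\'acs theorem, a polynomial of degree $D$ in $|p|^2$ that is nonnegative for $|p|\leq\rho$ can be written $\sigma_0+|p|^2(\rho^2-|p|^2)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares, and both terms have degree at most $D+1$ in $|p|^2$. Also $\rho^2-|p|^2\in\cQ_1$. So we may apply a feasible $\cM$ to inequalities between radial polynomials that hold on the ball. All the polynomials that are squared below have degree at most $3r/4+k+3\leq r$ in $p$, so \eqref{sdp} applies to them.

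\medskip
{\it Step 5: gluing.} The function $\phi_{n,r}(y):=\int\cK_\xi\,\phi_n(\xi+q)\,d\xi$ belongs to $\cP_{r,2}$. An integration by parts gives
\[
\scal{\nabla\phi_{n,r}}{F}=\int\cK_\xi\scal{\nabla\phi_n(\xi+q)}{F}\,d\xi+\int\cK(p-\xi)\,\phi_n(\xi+q)\scal{\nabla\vartheta(\xi)}{PF}\,d\xi .
\]
The polynomial $\phi_n(\xi+q)\scal{\nabla\vartheta(\xi)}{PF}$ is tame of degree at most $k$, and it vanishes unless $2\rho\leq|\xi|\leq3\rho$. Let $\cM$ satisfy \eqref{sdp}. Multiply \eqref{local} by $\cK_\xi$, apply $\cM$ and integrate in $\xi$. We get
\begin{equation}\label{glued}
\cM(m_0\cL)\geq(c_n-C\epsilon_n)\cM(m_0)-C\cM(m_2+m_3)+\cM(\hat b),
\end{equation}
where $\hat b:=\int\cK_\xi\scal{b(\xi)}{p-\xi}d\xi$.

The term $\hat b$ is of second order because $b$ is Lipschitz. To certify this, we use the identity
\[
\hat b=\iint\cK_\xi\cK_{\xi'}\scal{b(\xi)-b(\xi')}{p-\xi}\,d\xi\,d\xi'+\int\cK_\xi\scal{b(\xi)}{m_1+(1-m_0)(p-\xi)}\,d\xi .
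\]
In each of the following three inequalities, the difference of the two sides is a sum of squares in $p$:
\begin{align*}
\scal{b(\xi)-b(\xi')}{p-\xi}&\geq-C(|p-\xi|^2+|p-\xi'|^2),\\
\scal{b(\xi)}{m_1}&\geq-Cr^{-2}-r^2|m_1|^2,\\
(1-m_0)\scal{b(\xi)}{p-\xi}&\geq-C(1-m_0)^2-|p-\xi|^2 .
\end{align*}
The first is a quadratic inequality valid for all $p$. The other two follow by completing the square, since $b$ is bounded. Therefore, by \eqref{moments},
\[
\cM(\hat b)\geq-C\,\cM\Big(m_2+m_0\big(m_2+r^{-2}+r^2|m_1|^2+(1-m_0)^2\big)\Big)\geq-Cr^{-2}.
\]
Finally, the Cauchy-Schwarz inequality for $\cM$ gives
\[
|\cM((1-m_0)\cL)|^2\leq\cM((1-m_0)^2)\,\cM(\cL^2)\leq Cr^{-4}.
\]
Inserting these bounds and \eqref{moments} in \eqref{glued}, we obtain $\cM(\cL)\geq c_n-C(\epsilon_n+r^{-2})$. By Lemmas \ref{lem:trunc} and \ref{lem:galerkin}, $c_n\geq c^*-C/\lambda_{n+1}$. This proves the estimate. For the size, take $r$ of order $\epsilon^{-1/2}$ and $n$ of order $\epsilon^{-2d/3}$.
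\end{proof}

Step 1 is valid for every $N$, and it does not use that $B$ reaches $\Lambda$. So $c_{n,r}-\epsilon_n$ is a lower bound even if $N$ is chosen too small. Moreover, the dense relaxation, in which $\sigma$ and $\phi$ range over all polynomials of total degree $r+k$, contains the constraints \eqref{sdp}. Under the assumptions of Theorem \ref{thm:rate} it therefore converges at least at the same rate, and it does not require knowing $N$.

\section{Conclusion}\label{sec:conclusion}

For parabolic equations with large spectral gaps and enough actuators, the long-time control problem is decided by finitely many modes, together with moments of order at most two of the others. For the reaction-diffusion systems of Section \ref{sec:rd}, this reduces the infinite-dimensional moment-SOS hierarchy to semidefinite programs of polynomial size.

The number $N$ produced by the proof is large, and we have not tested the relaxations numerically. Theorem \ref{thm:rate} approximates the optimal value. It does not address the recovery of the feedback $\Psi$ from the pseudo-moments.

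Two assumptions are essential to our argument. The spectral gap is used in Lemma \ref{lem:cone} and in \eqref{gap}. It excludes reaction-diffusion on $\T^3$, and convective equations such as Navier-Stokes fall outside (A2). The strict concavity of the Hamiltonian on low frequencies is used in Lemma \ref{lem:envelope}. It excludes control constraints and systems with few actuators. We do not know whether relaxations of polynomial size exist in these cases.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:value}}

We use the vanishing discount method. Write $l_0:=\sup|\ell|$ and $l_1:=\sup|\nabla\ell|$. For $\alpha>0$, let $V_\alpha(y_0)$ be the minimum of $\int_0^\infty e^{-\alpha t}\cL\,dt$ over the trajectories starting at $y_0$. Optimal controls exist by the direct method. They satisfy $\int_0^\infty e^{-\alpha t}|u|^2dt\leq4l_0/\alpha$, and $|V_\alpha|\leq l_0/\alpha$.

Fix $\tau\in(0,1]$ with $\beta_0\|B\|^2\sqrt\tau\leq1/4$. Let $E<\infty$ be the supremum of $\int_0^\infty e^{-(\tau+\alpha)t}|u|^2dt$ over the optimal controls of all initial states. Track an optimal trajectory from the state $y_0+e_0$. By \eqref{track}, $|e(t)|\leq e^{-t}|e_0|$, so
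\[
V_\alpha(y_0+e_0)-V_\alpha(y_0)\leq K_\alpha|e_0|+C|e_0|^2,\qquad K_\alpha:=l_1+\beta_0\|B\|\sqrt E .
\]
Hence $V_\alpha$ is $K_\alpha$-Lipschitz.

Next, compare an optimal trajectory $(y,u)$ with the uncontrolled solution $\tilde y$ from the same state. By \eqref{qd} and $\lambda_1\geq1$, we have $\frac{d}{dt}|y-\tilde y|\leq-|y-\tilde y|+a+|Bu|$. Dynamic programming at time $T$ then gives
\begin{equation}\label{compare}
\frac12\int_0^Te^{-\alpha t}|u|^2dt\leq2l_0T+K_\alpha e^{-\alpha T}\Big(a+\|B\|\int_0^Te^{t-T}|u|\,dt\Big).
\end{equation}
Integrate against $\tau e^{-\tau T}dT$, use the Cauchy-Schwarz inequality and take the supremum:
\[
\frac E2\leq\frac{2l_0}{\tau}+\big(l_1+\beta_0\|B\|\sqrt E\big)\big(a+\|B\|\sqrt{\tau E}\big).
\]
The coefficient of $E$ on the right is at most $1/4$. It follows that $K_\alpha\leq C_*(1+l_1+\sqrt{l_0})$, uniformly in $\alpha$ and $n$.

Along a sequence $\alpha\to0$, we have $\alpha V_\alpha(0)\to c_n$ and $V_\alpha-V_\alpha(0)\to V$ locally uniformly. The dynamic programming principle reads
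\[
V_\alpha(y_0)-V_\alpha(0)=\min_u\Big\{\int_0^Te^{-\alpha t}\big(\cL-\alpha V_\alpha(0)\big)dt+e^{-\alpha T}\big(V_\alpha(y(T))-V_\alpha(0)\big)\Big\}.
\]
For $\alpha\leq1$ these functionals of $u$ are uniformly coercive on $L^2(0,T;\UU)$, and they converge uniformly on bounded sets. This gives \eqref{dpp}, where the minimum is attained by the direct method.

\subsection*{Proof of Lemma \ref{lem:costate}}

Let $(y,u)$ be calibrated. It satisfies \eqref{compare} with $\alpha=0$ and with $K$ in place of $K_\alpha$, and so do its time shifts. Hence $\sup_t\int_t^{t+1}|u|^2<\infty$. By \eqref{qd} and (A3), the homogeneous part of the linear equation
\begin{equation}\label{stabadjoint}
-\dot\zeta=-A\zeta+h(y,\zeta)-\beta_0B(u+B^*\zeta)
\end{equation}
contracts at rate one backward in time. So \eqref{stabadjoint} has a unique bounded solution on $[0,\infty)$.

Let $w$ be square integrable with compact support. Let $y+e$ be the solution starting at $y(0)+e_0$ with control $u':=u+w-\beta_0B^*e$. By \eqref{track}, $e(t)\to0$ exponentially and $\|e\|_{L^2}\leq C(|e_0|+\|w\|_{L^2})$. A direct computation gives
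\begin{align*}
\cL(y+e,u')-\cL(y,u)+\tfrac{d}{dt}\scal{\zeta}{e}={}&\scal{u+B^*\zeta}{w}+\tfrac12|u'-u|^2+\ell(y+e)-\ell(y)\\
&+\scal{\zeta}{g(y+e)-g(y)}-\scal{h(y,\zeta)}{e}.
\end{align*}
Integrate over $[0,T]$, use \eqref{dpp} and (A2), and let $T\to\infty$:
\begin{align*}
V(y(0)+e_0)-V(y(0))\leq{}&\scal{\zeta(0)}{e_0}+\int_0^\infty\scal{u+B^*\zeta}{w}\,dt\\
&+C\big(1+\sup|A^\theta\zeta|\big)\big(|e_0|^2+\|w\|_{L^2}^2\big).
\end{align*}
The supremum is finite because $\HH_n$ is finite-dimensional.

Taking $e_0=0$ and $w$ small shows that $u=-B^*\zeta$. The last term of \eqref{stabadjoint} then vanishes, which gives \eqref{adjoint}. Taking $w=0$ and $e_0$ small shows that $|\zeta(0)|\leq K$, and by a time shift $|\zeta(t)|\leq K$. Thus $|h(y,\zeta)|\leq L(1+K)$, and \eqref{adjoint} bounds $|A^\theta\zeta|$ independently of $n$. With this bound, the case $w=0$ is \eqref{semiconcave}. Finally, $y$ is bounded because $g$ and $u$ are.

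\subsection*{Proof of Lemma \ref{lem:galerkin}}

Here $g$ and $B$ are the original operators. Let $(y^n,u^n)$ be a calibrated Galerkin trajectory starting at $0$, with costate $\zeta^n$. It is bounded, so its average cost tends to $c_n$. Let $z$ solve $\dot z=-Az+Q_n(g(y^n)+Bu^n)$ with $z(0)=0$. Then $|z|\leq C/\lambda_{n+1}$, and $y^n+z$ solves \eqref{pde} with control $u^n$ and the additional forcing $g(y^n)-g(y^n+z)$. Tracking it from $0$ gives a trajectory $(y,u)$ of \eqref{pde} with
\[
|y-y^n|+|u-u^n|\leq C/\lambda_{n+1}\qquad\text{for all }t\geq0 .
\]
Its upper average cost is at most $c_n+C/\lambda_{n+1}$. For large $n$ we have $|u|\leq\|B\|K+1$. The curves $y$, $y^n+z$ and $\zeta^n$ are uniformly bounded in $D(A^\theta)$, and $u=-B^*(\zeta^n+\beta_0(y-y^n-z))$. So $(y,u)$ stays in a fixed compact set.

Conversely, let $(y,u)$ be any trajectory whose lower average cost is less than $L+1$. Let $T\to\infty$ along a sequence realizing the lower limit. Then $\int_0^T|u|^2dt\leq CT$ for large $T$, and the Duhamel formula gives
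\[
|y(T)|=O(\sqrt T),\qquad\int_0^T|Q_ny|\,dt\leq\frac{|y(0)|+CT}{\lambda_{n+1}} .
\]
Split $[0,T]$ into intervals $I$ of length at most one. On each of them, compare $P_ny$ with the Galerkin solution having the same initial state and control. By Gr\"onwall's lemma they differ by at most $C\int_I|Q_ny|dt$. Apply \eqref{dpp} on each interval and sum:
\[
V(P_ny(0))\leq\int_0^T(\cL(y,u)-c_n)\,dt+V(P_ny(T))+C\int_0^T|Q_ny|\,dt .
\]
Dividing by $T$ gives $c^*\geq c_n-C/\lambda_{n+1}$.

\subsection*{Proof of Lemma \ref{lem:trunc}}

In this proof, $C$ denotes constants independent of $R\geq\max(1,R_1)$.

Let $\vartheta:\R^m\to[0,1]$ be smooth, equal to $1$ for $|z|\leq2$ and to $0$ for $|z|\geq3$. Let $\omega$ be a smooth convex function that vanishes on $[0,R]$, satisfies $\omega''>0$ on $(R,4R)$, and is affine beyond $4R$. Define
\[
\ell_R:=\vartheta(z/R)\,\ell_0,\qquad g_R:=\vartheta(z/R)\,g_0-\Gamma\,\nabla_z\,\omega(|z|).
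\]
These functions are bounded together with their first and second derivatives, so (A2) holds. The Hessian of $\omega(|z|)$ is positive semidefinite, and it is positive definite for $2R\leq|z|\leq3R$. By \eqref{damping}, we can therefore choose $\Gamma=\Gamma(R)$ so that the symmetric part of $\partial_zg_R$ is at most $a_0$ everywhere and nonpositive for $|z|\geq R_1$. Integrating along a segment gives
\[
(g_R(x,z)-g_R(x,z'))\cdot(z-z')\leq a_0\min(|z-z'|,2R_1)\,|z-z'| .
\]
This implies \eqref{qd}, with the constant $a$ of Section \ref{sec:rd}.

Since $\ell_0$ is at most quadratic, $|\ell_R|\leq CR^2$ and $|\partial_z\ell_R|\leq CR$. So $K\leq CR$ in Lemma \ref{lem:value}. By Lemma \ref{lem:galerkin}, the value $c^*_R$ of the truncated problem is approached by trajectories with $y(0)=0$ and $|u|\leq CR$. We show that these trajectories satisfy $\|y\|_\infty\leq R/2$ once $R$ exceeds some $R_0$.

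Let $z(t):=\int_0^te^{-(t-\tau)(A+R^2)}Bu(\tau)d\tau$. For $d\leq2$, the norm of $e^{-tA}$ from $L^2$ to $L^\infty$ is at most $Ct^{-1/2}$. Hence $\|z\|_\infty\leq C$. The difference $v:=y-z$ solves
\[
\partial_tv=\nu\Delta v-v+g_R(x,z+v)+R^2z,\qquad v(0)=0 .
\]
Consider a point where $|v|\geq R/4$, and integrate $\partial_zg_R$ along the segment from $z$ to $z+v$. For large $R$, inequality \eqref{damping} applies on the initial part of length $R/4$, and the rest of the segment gives a nonpositive contribution. Hence
\[
\big(g_R(x,z+v)+R^2z\big)\cdot v\leq\big(CR^2-R^3/C\big)|v|\leq0 .
\]
Testing the equation with the gradient of the convex function $\frac12(|v|-R/4)_+^2$ shows that $|v|\leq R/4$ almost everywhere. So $\|y\|_\infty\leq R/2$.

Let $c(R)$ be the infimum in \eqref{ocp} over the trajectories of the polynomial system with $\|y\|_\infty\leq R$. These are also trajectories of the truncated system, with the same cost. We have shown that
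\[
c^*_R\leq c(R)\leq c(R/2)\leq c^*_R\qquad\text{for all }R\geq R_0 .
\]
The function $c(\cdot)$ is nonincreasing, so it is constant on $[R_0,\infty)$ and equal to $c^*$ there. This proves (i). Statement (ii) follows from Lemma \ref{lem:galerkin} with $R=R_0$.

\begin{thebibliography}{99}
\bibitem{all97} O. Alvarez, J.-M. Lasry, P.-L. Lions. Convex viscosity solutions and state constraints. J. Math. Pures Appl. 76, 1997.
\bibitem{ags08} L. Ambrosio, N. Gigli, G. Savar\'e. Gradient flows in metric spaces and in the space of probability measures. 2nd edition, Birkh\"auser, 2008.
\bibitem{b07} P. Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds. Ann. Sci. \'Ec. Norm. Sup\'er. 40, 2007.
\bibitem{cs04} P. Cannarsa, C. Sinestrari. Semiconcave functions, Hamilton-Jacobi equations, and optimal control. Birkh\"auser, 2004.
\bibitem{cl15} M. D. Chekroun, H. Liu. Finite-horizon parameterizing manifolds, and applications to suboptimal control of nonlinear parabolic PDEs. Acta Appl. Math. 135, 2015.
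\bibitem{chms24} S. P. Chhatoi, D. Henrion, S. Marx, N. Seguin. Optimizing quasi-dissipative evolution equations with the moment-SOS hierarchy. arXiv:2412.07361, 2024.
\bibitem{ff21} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190, 2021.
\bibitem{fst88} C. Foias, G. R. Sell, R. Temam. Inertial manifolds for nonlinear evolutionary equations. J. Differential Equations 73, 1988.
\bibitem{gq09} V. Gaitsgory, M. Quincampoix. Linear programming approach to deterministic infinite horizon optimal control problems with discounting. SIAM J. Control Optim. 48, 2009.
\bibitem{gf19} D. Goluskin, G. Fantuzzi. Bounds on mean energy in the Kuramoto-Sivashinsky equation computed using semidefinite programming. Nonlinearity 32, 2019.
\bibitem{gc12} P. J. Goulart, S. Chernyshenko. Global stability analysis of fluid flows using sum-of-squares. Physica D 241, 2012.
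\bibitem{hikv23} D. Henrion, M. Infusino, S. Kuhlmann, V. Vinnikov. Infinite-dimensional moment-SOS hierarchy for nonlinear partial differential equations. arXiv:2305.18768, 2023.
\bibitem{hkkr24} D. Henrion, M. Korda, M. Kru\v z\'{\i}k, R. Rios-Zertuche. Occupation measure relaxations in variational problems: the role of convexity. SIAM J. Optim. 34, 2024.
\bibitem{hkl20} D. Henrion, M. Korda, J. B. Lasserre. The moment-SOS hierarchy. World Scientific, 2020.
\bibitem{hc19} B. Houska, B. Chachuat. Global optimization in Hilbert space. Math. Program. 173, 2019.
\bibitem{khj17} M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems Control Lett. 100, 2017.
\bibitem{khl22} M. Korda, D. Henrion, J. B. Lasserre. Moments and convex optimization for analysis and control of nonlinear partial differential equations. arXiv:1804.07565, 2018.
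\bibitem{kr22} M. Korda, R. Rios-Zertuche. The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132, 2022.
\bibitem{ll86} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 1986.
\bibitem{lhpt08} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI relaxations. SIAM J. Control Optim. 47, 2008.
\bibitem{lffhk26} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion, M. Korda. Concentration of measure-valued solutions for semilinear parabolic equations. arXiv:2605.23678, 2026.
\bibitem{m91} J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. Math. Z. 207, 1991.
\bibitem{m94} A. Mielke. Essential manifolds for an elliptic problem in an infinite strip. J. Differential Equations 110, 1994.
\bibitem{rt22} R. Rosa, R. Temam. Optimal minimax bounds for time and ensemble averages for the incompressible Navier-Stokes equations. Pure Appl. Funct. Anal. 7, 2022.
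\bibitem{stl24} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{s22} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel-Darboux kernel. SIAM J. Optim. 32, 2022.
\bibitem{tgd18} I. Tobasco, D. Goluskin, C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. Phys. Lett. A 382, 2018.
\bibitem{tz18} E. Tr\'elat, C. Zhang. Integral and measure-turnpike properties for infinite-dimensional optimal control systems. Math. Control Signals Systems 30, 2018.
\end{thebibliography}

\end{document}
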